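\documentclass[onecolumn]{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Finite-time Robust Path-following for Keplerian Orbits\\ with an Arbitrarily Small Thrust Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully actuated particle in an inverse-square field, with a control acceleration bounded by $U$ and an unknown disturbance bounded by $D$. For every $U>D$ and every elliptic target orbit, we construct a memoryless sliding mode law that reaches the target exactly, in finite time, from every state whose angular momentum is neither zero nor opposite in direction to the desired one. No memoryless stabilizing law has a strictly larger domain of attraction for Filippov solutions. The construction can also preserve periapsis and apoapsis bounds that the initial and target orbits satisfy strictly. When it is set to keep an initially elliptic orbit elliptic, the arrival time is $O(1/(U-D))$ as $U-D\to0$, which is the optimal order. A law with memory, switching at most twice, reaches any ellipse, parabola or hyperbola in finite time from every state off the attracting center. If $U\le D$, no law can guarantee convergence.
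\end{abstract}

\section{Introduction}

In orbit insertion and station-keeping, the geometry of the orbit often matters more than the time at which each point is visited. The task is then one of path-following, and it amounts to regulating the angular momentum and eccentricity vectors. A useful law must do this with little thrust, under unknown forces, and without approaching the central body too closely.

Negri and Prado \cite{NP} proposed a sliding mode law for this problem and applied it to small-body missions \cite{NP2}. Their Theorem 2 asserts asymptotic convergence to the desired conic under bounded disturbances. It assumes that, along the whole trajectory, the position and angular momentum do not vanish and the angle $\beta$ between the actual and desired angular momenta stays below $90^\circ$. The command contains the factor $1/\cos\beta$ and obeys no prescribed bound. The proof also needs the swept angle to be unbounded. We show in Section \ref{sec:escape} that, for this reason, the conclusion fails for every parabolic or hyperbolic target.

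Other feedback laws come from low-thrust orbit transfer. Chang, Chichka and Marsden \cite{CCM} stabilize ellipses locally and asymptotically by damping a first integral, as in \cite{JQ}, and chain intermediate orbits for large transfers. Leomanni et al.\ \cite{Leo} obtain global asymptotic rendezvous among closed orbits. Thrust and periapsis constraints are treated in \cite{SKG,KGT}, where a predictive governor is added because barrier terms may create spurious equilibria. Gurfil \cite{Gur} accommodates modeled perturbations through non-osculating elements. These results are asymptotic, and they do not give exact arrival under an unknown disturbance. Undisturbed open-loop transfer between ellipses is known to be possible with any positive thrust \cite{CC}.

In this paper we obtain finite-time convergence whenever the control bound $U$ exceeds the disturbance bound $D$. For elliptic targets, Theorem \ref{th:1} gives a memoryless law that needs only nonzero angular momentum and $\beta<180^\circ$ \emph{at the initial time}. The initial orbit may be hyperbolic, and bounds on the apsides can be preserved without a governor. Proposition \ref{pr:sharp} shows that the condition $U>D$, the domain of attraction, and the order of the arrival time between ellipses cannot be improved. Theorem \ref{th:2} covers all nondegenerate conics and all initial states off the center, using memory and at most two switches.

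Our approach keeps the idea of \cite{NP} of a sliding surface that combines radial and transverse components, but makes its slope depend on the state. The slope is small far from the target, which saves thrust, and tends to infinity at the target, which gives finite-time arrival. Several known tools enter. The unit-vector control is Gutman's \cite{Gut}. Deforming a first integral into a strict control Lyapunov function is due to Faubourg and Pomet \cite{FP} and to Mazenc and Malisoff \cite{MM}. Defining the gain implicitly is the method of Korobov \cite{Kor}; see also \cite{PEP}. Our contribution is one family of functions for the two-body problem that serves both the small and the large slopes, has no spurious critical points, and prevents escape to infinity.

We close with three analytical examples. They show what goes wrong with a constant slope and with a zero slope, and what the new law looks like near the target.

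\section{Problem Statement}

The particle obeys
\begin{equation}\label{eq:sys}
\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec g(\vec r)+\vec u+\vec d,\qquad \vec g(\vec r)=-\mu\vec r/r^3,
\end{equation}
where $\vec r\ne0$, the state is measured, $\vec u$ is the control, and $\vec d$ is an unknown measurable function of time. Units are nondimensional, and $r=|\vec r|$, with the same convention for other vectors. If the known dynamics is some $\vec f\neq\vec g$, as allowed in \cite{NP}, the total command $\vec g-\vec f+\vec u$ leads to Eq.~\eqref{eq:sys}. Our bound then applies to the feedback part $\vec u$.

The angular momentum and eccentricity vectors are
\[
\vec h=\vec r\times\vec v,\qquad \vec e=\vec v\times\vec h/\mu-\vec r/r .
\]
The osculating periapsis radius is $q=h^2/(\mu(1+e))\le r$. Given $\vec h_d\ne0$ and $\vec e_d\perp\vec h_d$, the target is the Keplerian trajectory
\[
\Gamma=\{(\vec r,\vec v):\ \vec h=\vec h_d,\ \vec e=\vec e_d\}.
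\]
The subscript $d$ denotes values on $\Gamma$. When $\vec h\neq0$, we use the radial-transverse-normal (RTN) frame $\hat r=\vec r/r$, $\hat h=\vec h/h$, $\hat\theta=\hat h\times\hat r$, and define $\beta\in[0,\pi]$ by $\cos\beta=\hat h\cdot\hat h_d$.

\subsection{Two-body Problem Fundamentals}

For $\vec h\ne0$ we use the classical variables that turn Keplerian motion into harmonic oscillation \cite{Bur}:
\[
w=1/r,\qquad p=-\dot r/h,\qquad \alpha=\mu/h^2,\qquad \vec b=\alpha\vec e=(w-\alpha)\hat r+p\hat\theta .
\]
The point $X=(w,p,\alpha,\hat r,\hat\theta,\hat h)$ lies in $M=\R^2\times(0,\infty)\times SO(3)$. Physical states are those with $w>0$. We keep the points with $w\le0$ so that compactness arguments remain uniform as $r\to\infty$.

Write $\vec a=\vec u+\vec d$ and $\omega=hw^2$. From $\ddot r=h^2/r^3-\mu/r^2+a_R$ and $\dot{\vec h}=\vec r\times\vec a$ we obtain
\begin{gather*}
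\dot w=\omega p,\qquad \dot p=\omega(\alpha-w)-\frac{a_R+rpa_T}{h},\qquad \dot\alpha=-\frac{2\alpha ra_T}{h},\\
\dot{\hat r}=\omega\hat\theta,\qquad \dot{\hat\theta}=-\omega\hat r+\frac{ra_N}{h}\hat h,\qquad \dot{\hat h}=-\frac{ra_N}{h}\hat\theta .
\end{gather*}
Define vector fields on $M$ by
\[
LX=(p,\alpha-w,0,\hat\theta,-\hat r,0),\qquad Y_1=\partial_p,\qquad Y_2=\partial_\alpha,\qquad Y_3X=(0,0,0,0,\hat h,-\hat\theta),
\]
and write $YQ=(Y_1Q,Y_2Q,Y_3Q)$. Every $C^1$ function $Q$ then satisfies
\begin{equation}\label{eq:Qdot}
\dot Q=\omega LQ+\nabla_vQ\cdot\vec a,\qquad
\nabla_vQ=\frac1h\left[-Y_1Q\,\hat r-r(pY_1Q+2\alpha Y_2Q)\,\hat\theta+rY_3Q\,\hat h\right].
\end{equation}

We record three facts. First, if $\nabla_vQ$ has RTN components $(s_R,s_T,s_N)$, then $YQ=h\,(-s_R,\ (ps_R-ws_T)/(2\alpha),\ ws_N)$. So at the physical states of any compact subset of $M$,
\begin{equation}\label{eq:auth}
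\omega|YQ|\le K|\nabla_vQ|,
\end{equation}
with a constant $K$ that depends only on the subset.

Second, $[L,Y_1]=-\partial_w$, and $[L,Y_3]$ is the rotation of the frame about $\hat\theta$. Hence
\begin{equation}\label{eq:span}
L,\ Y_1,\ Y_2,\ Y_3,\ [L,Y_1],\ [L,Y_3]\quad\text{span every tangent space of }M.
\end{equation}

Third, $\alpha$, $\vec b$ and $\hat h$ are constant along $L$, while $w$ oscillates between $\alpha-b$ and $\alpha+b=1/q$. The orbit is elliptic exactly when $\alpha-b>0$, and then $\alpha-b$ is the inverse of the apoapsis radius.

\section{Main Results}

We make one assumption on the control and the disturbance.

\begin{assumption}\label{as}
The disturbance satisfies $|\vec d|\le D$, and the control may take any value with $|\vec u|\le U$, where $U>D\ge0$. We set $\eps=\min\{1,U-D\}$.
\end{assumption}

All our laws have the form
\begin{equation}\label{eq:law}
\vec u=-U\,\vec s/|\vec s|
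\end{equation}
with a continuous sliding variable $\vec s$. Where $\vec s=0$ we allow any $|\vec u|\le U$. A \emph{solution} is a maximal solution of the resulting differential inclusion; this includes all Filippov solutions. Solutions exist, and they continue as long as they stay in a compact subset of the domain \cite{Fil}. Along each of them, almost everywhere,
\begin{equation}\label{eq:key}
\vec s\cdot\vec a\le-\eps|\vec s| .
\end{equation}

We first treat the case $e_d<1$. Fix an open interval $I\supset[\alpha_d-b_d,\alpha_d+b_d]$, and put
\[
M_I=\{X\in M:\ \beta<\pi,\ \alpha\pm b\in I\},\qquad \Omega_I=M_I\cap\{w>0\}.
\]
For $I=\R$ we get the set $\Omega=\Omega_\R$ of all states with $\vec h\ne0$ and $\beta<\pi$. The choice $I=(-\infty,1/\rho)$ adds the constraint $q>\rho$. The choice $I=(0,\infty)$ selects the elliptic orbits, and a positive lower endpoint bounds the apoapsis.

The errors $x,y\in\R^2$ and $z\in\R$ are
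\begin{equation}\label{eq:err}
x=\big(w-\alpha_d-\vec b_d\cdot\hat r,\ \hat h_d\cdot\hat r\big),\qquad
y=\big(p-\vec b_d\cdot\hat\theta,\ \hat h_d\cdot\hat\theta\big),\qquad z=\alpha-\alpha_d .
\end{equation}
They satisfy $Lx=y$, $Ly=(z-x_1,-x_2)$, $Lz=0$ and $Y_jx=0$. Our first proposition builds a first integral from them.

\begin{proposition}\label{pr:V}
There is a smooth $V:M_I\to[0,\infty)$ with $LV=0$ and the following properties.
\begin{enumerate}
\item[(a)] Its sublevel sets are compact, it vanishes exactly on $\Gamma$, and it has no critical point off $\Gamma$.
\item[(b)] Near $\Gamma$, $V=|y|^2+(x_1-z)^2+z^2+x_2^2$.
\item[(c)] There is a closed subset $E$ of $M_I$, containing $M_I\cap\{w=0\}$ in its interior, on which $V\ge1$ and $w<\alpha$. Near $E$ we have $V=\Phi(\alpha,b^2)+\psi(\beta)$, where $\Phi$ is smooth and its derivative in the second argument satisfies $\Phi_2\ge1$.
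\end{enumerate}
\end{proposition}

\begin{proof}
The function $V_0=y_1^2+(x_1-z)^2+z^2$ satisfies $LV_0=0$. It vanishes exactly when $\alpha=\alpha_d$ and $\vec b$ is the projection of $\vec b_d$ on the osculating plane. In that case $b\le b_d$.

Since $b_d<\alpha_d$, we can choose $k,G>0$ with $b_d^2<G<k\alpha_d^2/(k+1)$. Where $b\ge\alpha$,
\[
b^2+kz^2\ge\alpha^2+k(\alpha-\alpha_d)^2\ge k\alpha_d^2/(k+1),
\]
so there $b^2+kz^2-G$ is at least a positive multiple of $1+\alpha^2+b^2$. Hence, for a large $N\ge1$, the function $V_1=N(b^2+kz^2-G)$ satisfies $V_1\ge V_0+4$ where $b\ge\alpha$. It is negative where $V_0=0$.

Choose smooth nonnegative functions as follows:
\begin{itemize}
\item $\varphi$ is convex on $\R$, with $\varphi(t)=0$ for $t\le0$ and $\varphi(t)=t-1$ for $t\ge2$;
\item $\phi_0$ is convex on $(0,\infty)$, vanishes near $\alpha_d$, and tends to infinity at $0$;
\item $\phi_1$ is convex on $I$, vanishes near $[\alpha_d-b_d,\alpha_d+b_d]$, and satisfies $\phi_1(t)\ge1/|t-t_*|$ near each finite endpoint $t_*$ of $I$;
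\item $\psi$ is defined on $[0,\pi)$, equals $\sin^2\beta$ near $0$, has $\psi'>0$ on $(0,\pi)$, and tends to infinity at $\pi$.
\end{itemize}
Define
\begin{gather*}
B=\phi_0(\alpha)+\int_0^{2\pi}\phi_1\big(\alpha+(w-\alpha)\cos\tau+p\sin\tau\big)\,d\tau,\\
V_2=V_0+\varphi(V_1-V_0)+B,\qquad V=V_2+\psi(\beta).
\end{gather*}
The integral equals $\int_0^{2\pi}\phi_1(\alpha+b\cos\tau)\,d\tau$, so $LV=0$. It is convex and even in $b$, hence nondecreasing for $b\geq 0$. By Fatou's lemma it diverges when $(\alpha,b)$ tends to a point where $\alpha+b$ or $\alpha-b$ is an endpoint of $I$. A bound on $V$ therefore bounds $(w,p,\alpha)$ and keeps $X$ away from $\alpha=0$, from $\beta=\pi$ and from these endpoints. Thus the sublevel sets are compact.

We have $V_2\ge V_0$, with equality near every zero of $V_0$. This identifies the zero set of $V$. Since $\sin^2\beta=x_2^2+y_2^2$, it also gives (b).

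For a fixed frame, $V_0$, $V_1$ and $B$ are convex in $(w,p,\alpha)$, on a convex domain. The map $(t_0,t_1)\mapsto t_0+\varphi(t_1-t_0)$ is convex and nondecreasing in each argument, so $V_2$ is convex too. A critical point of $V$ therefore minimizes $V_2$ for its frame, and this minimum is $0$. The point is then a global minimum of $V_2$ on $M_I$, so $dV_2=0$ there. It follows that $d(\psi(\beta))=0$, hence $\beta=0$, and the point lies on $\Gamma$. This completes (a).

For (c), take $E=\{V_1\ge V_0+3,\ w\le\alpha/2\}$. If $w=0$, then $b\ge\alpha$, so both inequalities are strict. Near $E$ we have $b>0$ and $V_2=V_1-1+B\geq1$, which gives $\Phi_2\ge N\ge1$.
\end{proof}

A first integral alone is not enough, as Section \ref{sec:stall} shows, so we deform it. Choose $\sigma_0\in(0,1/3)$ so small that formula (b) and $\cos\beta\ge1/2$ hold on $\{V\le7\sigma_0^2\}$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,5\sigma_0^2]$ and to $0$ on $[6\sigma_0^2,\infty)$. For a slope $\lambda\geq0$, define
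\begin{equation}\label{eq:Q}
\begin{gathered}
Q_\lambda=V+\lambda C+\lambda^2P,\qquad P=2\chi(V)|x|^2,\\
C=2\chi(V)\,x\cdot y+(1-\chi(V))\,C_0,\qquad C_0=-(Y_1V)(LY_1V)-(Y_3V)(LY_3V).
\end{gathered}
\end{equation}
The next proposition treats all slopes near the target and small slopes elsewhere. Inequalities involving $\nabla_v$ refer to physical states.

\begin{proposition}\label{pr:Q}
There are constants $\delta_0\in(0,1]$ and $\delta_n,m_n>0$, $n=1,2,\dots$, independent of $U$ and $D$, such that:
\begin{enumerate}
\item[(a)] On $\{V\le4\sigma_0^2\}$, for every $\lambda>0$,
\begin{gather}
V/2\le Q_\lambda\le(2+6\lambda^2)V,\qquad -Q_\lambda\le\lambda\,\partial_\lambda Q_\lambda\le3Q_\lambda,\label{eq:a1}\\
\omega LQ_\lambda\le\lambda\Big(\frac{\sqrt{Q_\lambda}}{2\delta_0}|\nabla_vQ_\lambda|-\omega Q_\lambda\Big).\label{eq:a2}
\end{gather}
\item[(b)] For $0<\lambda\le\delta_n$, with $A_n=\{\sigma_0^2/2\le V\le4n^2\}$,
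\begin{align}
&|Q_\lambda-V|\le\sigma_0^2/2,\quad \delta_n|\partial_\lambda Q_\lambda|\le\sigma_0&&\text{on }\{V\le4n^2\},\label{eq:b1}\\
&\omega LQ_\lambda\le\lambda\Big(\frac{|\nabla_vQ_\lambda|}{2\delta_n}-m_n\omega\Big)&&\text{on }A_n,\label{eq:b2}\\
&\dot r\le h^2|\nabla_vQ_\lambda|&&\text{on }A_n\cap E.\label{eq:b3}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\zeta=(y_1+\lambda x_1,\ y_2+\lambda x_2,\ 2z-x_1)$. In this region,
\[
Q_\lambda=\zeta_1^2+\zeta_2^2+\lambda^2|x|^2+(x_1-z)^2+z^2+x_2^2,\qquad
\lambda\,\partial_\lambda Q_\lambda=2\lambda x\cdot(y+\lambda x)+2\lambda^2|x|^2 .
\]
Together with $|y|^2\le2|y+\lambda x|^2+2\lambda^2|x|^2$ and $|x|^2\le2V$, these give Eq.~\eqref{eq:a1}. Next, the identity $2x_1(x_1-z)=3(x_1-z)^2+z^2-\zeta_3^2$ yields
\[
LQ_\lambda=2\lambda\big(\zeta_1^2+\zeta_2^2-\lambda^2|x|^2-x_1(x_1-z)-x_2^2\big)\le\lambda\big(3|\zeta|^2-Q_\lambda\big).
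\]
We also have
\begin{equation}\label{eq:YQ}
|\zeta|^2\le2Q_\lambda,\qquad YQ_\lambda=2\big(\zeta_1,\ \zeta_3,\ \zeta_2\cos\beta-\zeta_1\,\vec b_d\cdot\hat h\big).
\end{equation}
Since $\cos\beta\ge1/2$, Eq.~\eqref{eq:auth} bounds $\omega|\zeta|$ by a fixed multiple of $|\nabla_vQ_\lambda|$. This proves Eq.~\eqref{eq:a2}.

(b) Each assertion survives a decrease of $\delta_n$, so we may treat them separately. Equation \eqref{eq:b1} follows from compactness.

We claim that $LC<0$ at every point off $\Gamma$ where $YV=0$. At such a point, $LC_0=-(LY_1V)^2-(LY_3V)^2$. Because $LV=0$, we have $LY_jV=[L,Y_j]V$. If both squares vanished, Eq.~\eqref{eq:span} would give $dV=0$, contrary to Proposition \ref{pr:V}(a). So $LC_0<0$. If in addition $\chi(V)>0$, then $YV=0$ means $y=0$ and $x_1=2z$, and thus $L(x\cdot y)=-x_1^2/2-x_2^2=-V<0$. As $\chi(V)$ is constant along $L$, the claim follows.

Since $A_n$ is compact, there is $K'>0$ with $LC-K'|YV|<0$ on $A_n$. By continuity there is $m_n>0$ such that, for all small $\lambda>0$,
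\[
\lambda^{-1}LQ_\lambda=LC+\lambda LP\le K'|YQ_\lambda|-m_n\quad\text{on }A_n .
\]
Multiplying by $\omega$ and using Eq.~\eqref{eq:auth} gives Eq.~\eqref{eq:b2}.

Near $E$ we have $\chi(V)=0$, $Y_1V=2\Phi_2p$ and $LY_1V=2\Phi_2(\alpha-w)$. The term $(Y_3V)(LY_3V)$ depends only on the frame. Therefore
\[
Y_1Q_\lambda=2\Phi_2\,p\,\big[1+8\lambda\Phi_{22}\,p\,(w-\alpha)\big]+4\lambda\Phi_2^2\,(w-\alpha).
\]
On the compact set $A_n\cap E$, the bracket is at least $1/2$ for small $\lambda$, and the last term is negative. If $\dot r\ge0$, then $p\le0$, so $Y_1Q_\lambda\le p$ and $|\nabla_vQ_\lambda|\ge|p|/h=\dot r/h^2$. If $\dot r<0$, Eq.~\eqref{eq:b3} is trivial.
\end{proof}

We now schedule the slope. Fix a positive $C^1$ function $\ell$ and a constant $\kappa\in(0,\delta_0]$ with
\begin{equation}\label{eq:ell}
\ell(\sigma)=\kappa/\sigma\quad(0<\sigma\le\sigma_0),\qquad \ell(\sigma)+|\ell'(\sigma)|\le\delta_{\lceil\sigma\rceil}\quad(\sigma\ge\sigma_0).
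\end{equation}
To obtain one, take a continuous, positive, nonincreasing function $\bar\delta(t)\le\delta_{\lceil t\rceil}$ on $[1,\infty)$. Extend $\int_\sigma^\infty\bar\delta(t)\exp(-t)\,dt$ from $[1,\infty)$ to a positive $C^1$ function equal to $1/\sigma$ on $(0,\sigma_0]$, and multiply by a small $\kappa$. The function $\ell$ does not depend on $U$ or $D$. We set
\[
\lambda(\sigma)=\eps\,\ell(\sigma).
\]

\begin{proposition}\label{pr:sigma}
For every $X\in M_I\setminus\Gamma$, the equation
\begin{equation}\label{eq:root}
\sigma^2=Q_{\lambda(\sigma)}(X)
\end{equation}
has exactly one root $\sigma(X)\ge\sqrt{V(X)}/2$. It is a $C^1$ function of $X$, it is at most $\max\{\sigma_0,\sqrt{2V}\}$, and it tends to $0$ at $\Gamma$. At the root,
\begin{equation}\label{eq:H}
H:=2\sigma-\lambda'(\sigma)\,\partial_\lambda Q_\lambda\in[\sigma,5\sigma],
\end{equation}
and $\sigma>\sigma_0$ implies $X\in A_{\lceil\sigma\rceil}$.
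\end{proposition}

\begin{proof}
Let $\sigma\ge\sqrt V/2$. If $\sigma\le\sigma_0$, then Eq.~\eqref{eq:a1} applies and $\lambda'=-\lambda/\sigma$, which gives Eq.~\eqref{eq:H} at a root. If $\sigma>\sigma_0$, then Eq.~\eqref{eq:b1} applies with $n=\lceil\sigma\rceil$ and gives $|H-2\sigma|\le\sigma_0$. At a root it also gives $|V-\sigma^2|\le\sigma^2/2$, so $X\in A_n$ and $\sigma^2\le2V$.

Thus $\sigma^2-Q_{\lambda(\sigma)}(X)$ has a positive derivative at each of its zeros. By Eqs.~\eqref{eq:a1} and \eqref{eq:b1}, it is negative at $\sigma=\sqrt V/2$ and positive for large $\sigma$. So the root exists and is unique, and it is $C^1$ by the implicit function theorem. Finally, if $V<\sigma_0^2/2$, then $\sigma\le\sigma_0$, and Eq.~\eqref{eq:a1} gives $\sigma^4\le(2\sigma^2+6\eps^2\kappa^2)V\le8V$.
\end{proof}

The sliding variable is
\begin{equation}\label{eq:s}
\vec s(X)=\nabla_vQ_\lambda(X)\big|_{\lambda=\lambda(\sigma(X))},
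\end{equation}
where the gradient is taken at fixed $\lambda$. We put $\sigma=0$ and $\vec s=0$ on $\Gamma$. By Eq.~\eqref{eq:YQ}, $|\vec s|=O(\sigma)$ near $\Gamma$, so $\vec s$ is continuous on $\Omega_I$. We can now state the main result.

\begin{theorem}\label{th:1}
Let $e_d<1$, let $I$ be an open interval containing $[\alpha_d-b_d,\alpha_d+b_d]$, and let Assumption \ref{as} hold. Under the memoryless law \eqref{eq:law}, \eqref{eq:s}, the orbit $\Gamma$ is Lyapunov stable. Every solution starting in $\Omega_I$ exists for all $t\ge0$, remains in $\Omega_I$, and lies on $\Gamma$ from a finite time $T$ on. Moreover,
\[
T\le K/\eps\quad\text{if }I\subset(0,\infty),\qquad\qquad T\le K/\eps^3\quad\text{in general}.
\]
The constant $K$ is uniform over compact sets of initial states in $\Omega_I$, and it does not depend on $U$, $D$ or $\vec d$.
\end{theorem}

\begin{proof}
Fix $S\geq\max\{\sigma_0,\sqrt{2V(X(0))}\}$, so that $\sigma(0)\le S$. Off $\Gamma$, differentiating Eq.~\eqref{eq:root} and using Eqs.~\eqref{eq:Qdot} and \eqref{eq:key} gives
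\[
H\dot\sigma=\omega LQ_\lambda+\vec s\cdot\vec a\le\omega LQ_\lambda-\eps|\vec s| .
\]
By Eqs.~\eqref{eq:a2}, \eqref{eq:b2} and \eqref{eq:ell},
\[
H\dot\sigma\le-\frac\eps2|\vec s|-\eps\omega\times
\begin{cases}\kappa\sigma,&0<\sigma\le\sigma_0,\\ \ell(\sigma)\,m_{\lceil\sigma\rceil},&\sigma>\sigma_0.\end{cases}
\]
So the continuous function $\sigma(t)$ decreases whenever it is positive. In particular, it cannot leave $0$. Stability follows, because $V(X(t))\le4\sigma(0)^2$ and $\sigma(0)\to0$ as $X(0)\to\Gamma$.

The solution stays in the compact set $\mathcal C=\{V\le4S^2\}\subset M_I$, on which $0<h_-\le h\le h_+$. Since $H\le5\sigma$, there is $c=c(S)>0$, independent of $\eps$, such that
\begin{equation}\label{eq:dec}
\dot\sigma\le-c\eps(\omega+|\vec s|)\qquad\text{for }0<\sigma\le S .
\end{equation}
Up to the arrival on $\Gamma$, it follows that
\begin{equation}\label{eq:int}
\int_0^t(\omega+|\vec s|)\,dt'\le\frac S{c\eps}.
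\end{equation}

It remains to exclude escape to $w=0$. The compact set $\mathcal C\setminus\operatorname{int}E$ does not meet $\{w=0\}$. Hence there is $R=R(S)$ such that $X(t)\in E$ whenever $r(t)\ge R$. At those times $V\ge1$, so $\sigma\geq1/2>\sigma_0$, and Eq.~\eqref{eq:b3} gives $\dot r\le h_+^2|\vec s|$. By Eq.~\eqref{eq:int},
\[
r(t)\le\bar r:=\max\{r(0),R\}+h_+^2S/(c\eps).
\]
The solution therefore stays in a compact subset of $\Omega_I$ and exists for all time. Since $\omega\ge h_-/\bar r^2$, Eq.~\eqref{eq:int} gives $T\le S\bar r^2/(c\eps h_-)\le K/\eps^3$.

If $I\subset(0,\infty)$, then $w\ge\alpha-b>0$ on all of $\mathcal C$. We may then replace $\bar r$ by $\max_{\mathcal C}r$, which does not depend on $\eps$. This gives $T\le K/\eps$.
\end{proof}

\begin{remark}
The proof uses the control only through its boundedness and Eq.~\eqref{eq:key}. Under the componentwise bounds $|d_j|\le D_j$ of \cite{NP}, one may therefore use $u_j=-U_j\operatorname{sgn}(s_j)$ with any $U_j>D_j$, taking $\eps=\min\{1,\min_j(U_j-D_j)\}$.
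\end{remark}

\begin{remark}
To avoid chattering, one may use $\vec u=-U\vec s/\max\{|\vec s|,\Delta\}$. This adds at most $U\Delta/4$ to the right side of Eq.~\eqref{eq:key}, and hence at most $U\Delta/(4\sigma)$ to that of Eq.~\eqref{eq:dec}. If $I\subset(0,\infty)$ and $\Delta$ is small enough, $\sigma$ eventually stays below $U\Delta/(2c\eps\min_{\mathcal C}\omega)$.
\end{remark}

Next we show that Theorem \ref{th:1} is sharp in three respects. We need the converse Lyapunov theorem of Teel and Praly \cite{TP}. Let $\mathcal F$ be upper semicontinuous on an open subset of $\R^n$, with nonempty compact convex values. Suppose that a compact set is asymptotically stable for all solutions of $\dot X\in\mathcal F(X)$. Its domain of attraction $\mathcal A$ is the set of states from which all solutions exist for $t\geq0$ and converge to it. The theorem states that $\mathcal A$ is open and carries a smooth $W\ge0$ with compact sublevel sets, vanishing exactly on the stable set, such that $\nabla W\cdot f\le-W$ for all $f\in\mathcal F(X)$. Reading the topology of $\mathcal A$ from such a function goes back to Wilson \cite{Wil}.

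\begin{proposition}\label{pr:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $U\le D$, no law guarantees $(\vec h,\vec e)\to(\vec h_d,\vec e_d)$ from any state off $\Gamma$.
\item[(b)] Let $U>D$, and let the initial state lie on an ellipse other than $\Gamma$. No law guarantees arrival before time $c/(U-D)$, where $c>0$ depends only on the two orbits.
\item[(c)] Let $e_d<1$ and $\vec d=0$. Suppose that a locally bounded measurable law $\vec u(\vec r,\vec v)$ on $\{\vec r\ne0\}$ makes $\Gamma$ asymptotically stable for Filippov solutions, with domain of attraction $\mathcal A$. Then $\mathcal A$ does not strictly contain $\Omega$. Its complement in $\{\vec r\neq0\}$ has Hausdorff dimension at least $4$, which is the dimension of the complement of $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The admissible disturbance $\vec d=-\vec u$ keeps $\vec h$ and $\vec e$ constant.

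(b) The admissible disturbance $\vec d=-(D/U)\vec u$ gives $|\vec a|\le U-D$. For a small $\delta>0$, the states whose $(\vec h,\vec e)$ is within $\delta$ of its initial value form a compact set disjoint from $\Gamma$. On this set $|(\dot{\vec h},\dot{\vec e})|\le K|\vec a|$, so leaving it takes a time at least $\delta/(K(U-D))$.

(c) The function $W$ has no critical point off $\Gamma$. Its gradient flow deforms $\mathcal A$ into a small sublevel set, which lies in a tubular neighborhood of $\Gamma$ contained in $\mathcal A$. Hence $\mathcal A$ deformation retracts onto the circle $\Gamma$.

A sphere $\{r=R,\ \vec v=\vec v_0\}$ is not contractible in $\{\vec r\ne0\}$, so it cannot lie in $\mathcal A$. The Lipschitz map $(\vec r,\vec v)\mapsto(r,\vec v)$ therefore sends the complement of $\mathcal A$ onto $(0,\infty)\times\R^3$. This proves the dimension bound. The complement of $\Omega$ is the union of the four-dimensional manifolds $\{\vec h=0\}$ and $\{\beta=\pi\}$.

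Suppose now that $\Omega\subsetneq\mathcal A$. The set $\Omega$ is the product of a convex set of values $(w,p,\alpha)$ with the circle bundle of frames over the open disk $\{\hat h\ne-\hat h_d\}$, and $\Gamma$ goes once around a fiber. So $\Gamma$ generates both fundamental groups, and a loop in $\Omega$ that is contractible in $\mathcal A$ is contractible in $\Omega$. There are two cases.

If $\mathcal A$ contains a state with $\vec h=0$, then by openness it contains such a state with $\hat r\cdot\hat h_d\ne0$. Add to its velocity a small vector perpendicular to $\vec r$, and turn this vector once about $\vec r$. The resulting loop lies in $\Omega$ and is contractible in $\mathcal A$. But its frame makes one full turn, which is not contractible in $SO(3)$. This is a contradiction.

If $\mathcal A$ contains a state with $\beta=\pi$, fix its $(w,p,\alpha)$. Extend its frame to a section $\hat h\mapsto\hat r$ over a disk around $-\hat h_d$, so small that the corresponding states lie in $\mathcal A$. The boundary loop is then contractible in $\Omega$, so its fiber coordinate has degree zero. The section thus extends over the complementary disk. This gives a continuous unit tangent field on the sphere, which is impossible.
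\end{proof}

By part (c), no memoryless law of this kind is global. We now allow memory, and we also admit $e_d\ge1$. The last stage of the law follows a virtual point $(\vec r_*,\vec v_*)$ that moves along $\Gamma$ by Keplerian motion, from a starting point chosen by the controller. Write $\vec\xi=\vec r-\vec r_*$ and $\vec\eta=\vec v-\vec v_*$. For $(\vec\xi,\vec\eta)\ne0$, define $\nu>0$ and $\vec s$ by
\begin{equation}\label{eq:nu}
\nu^2=|\vec s|^2+\gamma^2|\vec\xi|^2,\qquad \vec s=\vec\eta+\gamma\vec\xi,\qquad \gamma=\frac\eps{4\nu},
\end{equation}
and put $\nu=0$, $\vec s=0$ at the origin. This is Korobov's construction \cite{Kor} for a double integrator.

\begin{proposition}\label{pr:dock}
Equation \eqref{eq:nu} defines continuous functions $\nu$ and $\vec s$. Let $0\le\rho<q_d$ and $\nu(0)\le\nu_0$. Suppose that $r_*(t)\ge m$ for $0\le t\le10\nu_0/\eps$, and that
\begin{equation}\label{eq:dock}
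\frac{4\nu_0^2}\eps<\min\Big\{\frac m2,\ m-\rho,\ \frac{\eps m^3}{32\mu}\Big\}.
\end{equation}
Then, under the law \eqref{eq:law}, \eqref{eq:nu}, every solution has $r>\rho$ and $\nu$ nonincreasing, and $\nu=0$ for $t\ge10\nu_0/\eps$.
\end{proposition}

\begin{proof}
Let $Z=|\vec\eta+\gamma\vec\xi|^2+\gamma^2|\vec\xi|^2$. As in Eq.~\eqref{eq:a1}, $-Z\le\gamma\,\partial_\gamma Z\le3Z$. So the derivative $H$ of $\nu^2-Z$ with respect to $\nu$ lies in $[\nu,5\nu]$ at every root. Also, $\nu^2-Z$ is negative for small $\nu$ and positive for large $\nu$. The root is therefore unique and smooth off the origin. Moreover,
\begin{equation}\label{eq:nub}
|\vec s|\le\nu,\qquad |\vec\eta|\le\sqrt2\,\nu,\qquad |\vec\xi|\le4\nu^2/\eps,\qquad \nu^4\le2\nu^2|\vec\eta|^2+\eps^2|\vec\xi|^2,
\end{equation}
which gives continuity at the origin.

While $t\le10\nu_0/\eps$ and $|\vec\xi|$ is below the right side of Eq.~\eqref{eq:dock}, we have $r>\rho$ and $|\vec g(\vec r)-\vec g(\vec r_*)|\le16\mu|\vec\xi|/m^3\le\eps/2$. By Eq.~\eqref{eq:key}, $2\vec s\cdot\dot{\vec\eta}\le-\eps|\vec s|$. For $\nu>0$, since $4\gamma|\vec s|\le\eps$,
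\[
H\dot\nu=2\vec s\cdot\dot{\vec\eta}+4\gamma|\vec s|^2-2\gamma\nu^2\le-2\gamma\nu^2=-\eps\nu/2 .
\]
Hence $\dot\nu\le-\eps/10$. By Eq.~\eqref{eq:nub} the condition on $|\vec\xi|$ persists, and $\nu$ vanishes by time $10\nu_0/\eps$. The same calculation with $m=q_d$ shows that $\nu$ decreases whenever it is small and positive, so it stays at zero.
\end{proof}

\begin{theorem}\label{th:2}
Let $\Gamma$ be any conic with $\vec h_d\ne0$, let $0\le\rho<q_d$, and let Assumption \ref{as} hold. There is a feedback with memory, switching at most twice between laws of the form \eqref{eq:law}, with the following property. From every state with $q>\rho$, and from every state with $\vec r\ne0$ if $\rho=0$, every solution exists for all $t\ge0$, satisfies $r>\rho$, and lies on $\Gamma$ after a finite time that is bounded independently of $\vec d$. Solutions that start near $\Gamma$ stay near $\Gamma$.
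\end{theorem}

\begin{proof}
Take $I=(-\infty,1/\rho)$, or $I=\R$ if $\rho=0$. The law has three stages.

\emph{Stage 1.} This stage is used only if $\vec h(0)$ is a nonpositive multiple of $\hat h_d$. Choose a unit vector $\hat n$ perpendicular to $\hat h_d$ and to $\vec r(0)$, and use $\vec s=\hat n\times\vec r$. Then
\[
\frac d{dt}(\hat n\cdot\vec h)=\vec s\cdot\vec a\le-\eps|\vec s|,\qquad \vec s(0)\ne0 .
\]
Since $|\vec a|\le U+D$, there is a time $t_0>0$, independent of $\vec d$, up to which the solution stays away from $r=0$ and, if $\rho>0$, keeps $q>\rho$. At $t_0$ we have $\hat n\cdot\vec h<0$, so the state is in $\Omega_I$. We then pass to Stage 2.

\emph{Stage 2.} If $e_d<1$, apply Theorem \ref{th:1}, which finishes the proof. Otherwise, let $v_p$ be the periapsis speed of $\Gamma$, which is its largest speed. Choose $R$ so large that
\[
\nu_0=3v_p,\qquad m=R-30v_p^2/\eps
\]
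satisfy $m>q_d$ and Eq.~\eqref{eq:dock}. Hold the virtual point at the state of the incoming leg of $\Gamma$ with $r_*=R$. Apply Theorem \ref{th:1} to the circular orbit of radius $R$ with normal $\hat h_d$, until the first time at which $\nu\le3v_p$.

This happens at most one period after the arrival on the circle. Indeed, the circle passes through $\vec r_*$, and there $\nu=|\vec\eta|\le v_p+\sqrt{\mu/R}\le2v_p$.

\emph{Stage 3.} Release the virtual point and use Eq.~\eqref{eq:nu}. In time $10\nu_0/\eps$ it travels at most $30v_p^2/\eps$, so $r_*\ge m$ and Proposition \ref{pr:dock} applies.

For stability when $e_d\ge1$ we add one rule. Fix $\nu_1>0$ so that Eq.~\eqref{eq:dock} holds with $\nu_0=\nu_1$ and $m=q_d$. If the initial state has $\nu\le\nu_1$ relative to a nearest point of $\Gamma$, start directly in Stage 3 from that point. Proposition \ref{pr:dock} and Eq.~\eqref{eq:nub} then give both arrival and stability.
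\end{proof}

\begin{remark}
A particle that passes through the circular orbit joins an open conic on its incoming leg, because $m>q_d$. The periapsis passage is therefore flown exactly.
\end{remark}

\section{Illustrative Examples}

The first two examples are exact solutions with $\vec d=0$. They explain the two main features of the construction.

\subsection{Escape with a Constant Slope}\label{sec:escape}

With $\tilde{\vec e}=\vec e-\vec e_d$ and constants $\lambda_R,\lambda_N>0$, the sliding surface of \cite{NP} is
\[
\tilde{\vec e}\cdot(\lambda_R\hat r+\hat\theta)=0,\qquad h=h_d,\qquad \hat h_d\cdot(\lambda_N\hat r+\hat\theta)=0 .
\]
Measure $\theta$ from $\vec e_d$, and consider the motion with $\vec h=\vec h_d$ and
\[
w=\alpha_d\big[1+e_d\cos\theta+c\exp(-\lambda_R\theta)\big],\qquad \dot\theta=h_dw^2,\qquad c\neq0 .
\]
Here $\tilde e_R=c\exp(-\lambda_R\theta)$ and $\tilde e_T=-\lambda_R\tilde e_R$, so this is a sliding motion of the closed loop of \cite{NP}. Suppose that $w$ starts positive and first vanishes at $\theta_*$. The elapsed time $\int d\theta/(h_dw^2)$ diverges there. So the solution exists for all $t\ge0$ and meets the assumptions of \cite{NP}, yet $r\to\infty$ and $\tilde e_R\to c\exp(-\lambda_R\theta_*)\ne0$.

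If $e_d\ge1$, this occurs from $\theta=0$ for every $c\in(-1,0)$, and hence from states arbitrarily close to $\Gamma$. It also occurs for ellipses with $e_d>\lambda_R/\sqrt{1+\lambda_R^2}$. In that case, choose $\theta_*$ with $\lambda_R(1+e_d\cos\theta_*)<e_d\sin\theta_*$, and choose $c$ so that $w(\theta_*)=0$. Then $dw/d\theta<0$ at $\theta_*$, and it suffices to start slightly before $\theta_*$. Theorem \ref{th:2} with $\rho=0$ covers all these initial states.

\subsection{Stalling with a Zero Slope}\label{sec:stall}

Let $\Gamma$ be a circle, and use the law \eqref{eq:law} with $\vec s=\nabla_vV$. For a small $z\ne0$, consider the uniform circular motion in the target plane with $\alpha=\alpha_d+z$ and $w=\alpha_d+2z$. It has $y=0$ and $x_1=2z$, so $\vec s=0$. It requires only the radial acceleration $a_R=-h\omega z$, whose magnitude is below $U$ for small $z$. It is therefore a sliding motion that never approaches $\Gamma$. The term $\lambda C$ in Eq.~\eqref{eq:Q} removes such motions.

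\subsection{Station-keeping Near an Ellipse}

Where $V<\sigma_0^2/2$, Eq.~\eqref{eq:root} is the quartic
\[
\sigma^4-V\sigma^2-2\eps\kappa\,(x\cdot y)\,\sigma-2\eps^2\kappa^2|x|^2=0 .
\]
The command follows algebraically from its root, through $\lambda=\eps\kappa/\sigma$ and Eqs.~\eqref{eq:YQ} and \eqref{eq:Qdot}. The sliding surface is $y+\lambda x=0$, $x_1=2z$. Its out-of-plane part is $\hat h_d\cdot(\lambda\hat r+\hat\theta)=0$, which is the surface of \cite{NP} with a slope that grows as the error shrinks.

\section{Conclusions}

For a fully actuated particle in an inverse-square field, any positive margin of control over disturbance suffices to reach any nondegenerate Keplerian orbit exactly and in finite time, and such a margin is necessary. For elliptic targets, one memoryless law does this on a maximal domain of attraction. The same construction preserves bounds on the apsides, and when it keeps the orbit elliptic its arrival time has the optimal order.

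Some limitations remain. The constants $\delta_n$ in the gain schedule come from bounds on compact sets and have to be evaluated for each target. We do not claim that the bound $K/\eps^3$ is optimal, and we do not address propellant use. For parabolic and hyperbolic targets, our law uses memory.

\end{document}
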